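# Unlabeled Sensing in Bounded Noise: Lower Bounds and Nearly Optimal Sampling Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal in $\mathbb R^K$ is observed through $N$ linear samples that arrive in an unknown order and carry bounded noise. We ask for the smallest worst-case ratio of reconstruction error to noise level, over all decoders and all sampling matrices with unit-norm rows, where rows may repeat. We prove that this noise gain is at least $2K-1$, however many samples are taken. In the plane, an explicit matrix and a sorting algorithm attain the optimal value $3$ for every $N\ge3$, whereas the earlier bound of Elhami et al. grows like $2^N$. When errors are measured in the maximum norm and rows have unit $\ell_1$ norm, the optimum is exactly $2K-1$ for $N\ge 2^K-1$. For Euclidean errors in every dimension and $N\ge CK\log^2K$, we show that the optimal gain is $K\sqrt{1+K/\log(eN/K)}$ up to a factor $O(\log K)$.

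**Index Terms:** Unlabeled sensing, linear sampling, bounded noise, minimax error, Borsuk–Ulam theorem

## 1. Introduction

Consider a set of sensors that each take one linear measurement of a field and report the value without an identifier. The receiver knows which measurements were made, but not which value belongs to which. Recovering the field is the *unlabeled sensing* problem. If we are free to design the measurements, we would like to know how much accuracy the missing identifiers cost, and whether adding sensors can make up for them.

Unnikrishnan et al. [2] proved that $2K$ random measurements determine every signal in $\mathbb R^K$ when there is no noise. They also proved stability around each fixed signal, and left universal stability open. The uniqueness theory was extended in [3, 4], local stability in [5], and a class of frames giving stable recovery was introduced in [6]. A statistical literature studies random matrices with Gaussian noise [7–9]. Distortion bounds are also known for sorted projections of point clouds [10], a different problem in which each direction is sorted separately.

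The closest work is that of Elhami et al. [1], who designed a matrix for noise bounded by $\epsilon$. For $N$ exponentially spaced unit vectors in the plane, their Lemma 2 states that two solutions with different labelings satisfy

$$\|x-x'\|_2\le \frac{4\epsilon}{\cos\left(\frac{2^{N-1}-1}{2^N-1}\pi\right)}\sim\frac8\pi\,2^N\epsilon. \tag{1}$$

They left open the best number of vectors and the treatment of noise in higher dimensions. We know of no earlier work that determines the optimal worst-case error for this design problem, even in the plane.

In this paper we replace the right side of (1) by $6\epsilon$ for every $N\ge3$, using a different matrix, and we show that no matrix with unit rows does better. We then turn to general $K$. We prove a lower bound for all such matrices, and match it within a factor $O(\log K)$ whenever $N\ge CK\log^2K$. In that range, losing the labels multiplies the best Euclidean error by a factor between $cK$ and $CK\log K$.

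Our matrices repeat rows. Repetition as a way of recognizing noiseless samples appears in [2, Section I]. The new ingredients are the lower bound, the exact analysis under noise, and a layered choice of multiplicities that remains nearly optimal as $N$ grows.

## 2. Problem Statement

Let $N\ge K\ge2$. We observe

$$y=P\Phi x+\nu,\qquad \|\nu\|_\infty\le\epsilon,$$

where $\Phi\in\mathbb R^{N\times K}$ and $\epsilon>0$ are known. The signal $x\in\mathbb R^K$, the permutation matrix $P$ and the noise $\nu$ are arbitrary. For a given norm on signals, the *gain* of a decoder $\hat x$ is

$$\sup_{x,P,\nu}\ \|\hat x(y)-x\|/\epsilon .$$

By scaling, the best gain does not depend on $\epsilon$. We study two quantities.

- $R_2(K,N)$ is the infimum of the Euclidean gain over all decoders and all matrices whose rows have unit Euclidean norm. For $K=2$ this is the setting of [1].
- $R_\infty(K,N)$ is the same infimum for errors in the maximum norm and rows of unit $\ell_1$ norm.

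In both cases $\|\Phi x\|_\infty\le\|x\|$. Logarithms are natural, and $c,C$ denote positive absolute constants. Put

$$\Lambda=\sqrt{1+\frac{K}{\log(eN/K)}}.$$

If the labels are known, the best gain is $1$ in the maximum norm. In the Euclidean norm it is of order $\Lambda$, by classical results on approximating a ball by polytopes [11–13].

Two signals can produce the same observation exactly when

$$d(x,z):=\min_P\|\Phi x-P\Phi z\|_\infty\le2\epsilon .$$

We use two consequences.

**(F1)** If $d(x,-x)\le2\epsilon$, then every decoder has gain at least $\|x\|/\epsilon$.

**(F2)** If $\|x-z\|\le\kappa\,d(x,z)$ for all $x,z$, then a decoder that returns any signal consistent with $y$ has gain at most $2\kappa$.

## 3. Unlabeled Sensing Reconstruction

We build $\Phi$ from vectors $a_1,\dots,a_n$ by repeating $a_i$ exactly $w_i$ times. The samples produced by $a_i$ form *group* $i$, and their noiseless value is $u_i=\langle a_i,x\rangle$.

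Sort $y$ and cut it wherever consecutive values differ by more than $2\epsilon$. We call the pieces *clusters*. The *midpoint* of a cluster is the average of its largest and smallest samples.

**Lemma 1.** *Every cluster is a union of groups. Suppose that a cluster with midpoint $\mu$ consists of $s$ groups, whose largest and smallest noiseless values are $u^+$ and $u^-$. Then*

$$u^+-u^-\le4(s-1)\epsilon,\qquad |u^++u^--2\mu|\le2\epsilon .$$

*In particular, $|u_i-\mu|\le(2s-1)\epsilon$ for each of these groups.*

*Proof.* A group lies in an interval of length $2\epsilon$, so no cut divides it. If two consecutive noiseless values in a cluster differed by more than $4\epsilon$, the samples would have a gap larger than $2\epsilon$. This gives the first inequality. The extreme samples of the cluster are within $\epsilon$ of $u^+$ and $u^-$, which gives the second. Finally, $u_i$ is within $2(s-1)\epsilon$ of $(u^++u^-)/2$. ∎

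Two choices of multiplicities make the cluster sizes informative.

In a **binary design**, $a_1,\dots,a_K$ is a basis and $N\ge2^K-1$. We take $w_i=2^{i-1}$ for $i<K$, and $w_K=N-2^{K-1}+1$. A cluster contains group $K$ exactly when its size is at least $w_K$. The binary digits of the remaining size identify its other groups.

In a **balanced design**, the $w_i$ are distinct and $\max_i w_i<2\min_i w_i$. A cluster of size $w_i$ must then be group $i$ alone. Such multiplicities exist for every $N\ge2n^2$. Indeed, write $N=nb+n(n+1)/2+r$ with $b\ge n$ and $0\le r<n$, start from $w_i=b+i$, and add one to the $r$ largest values.

> **Algorithm 1: Cluster reconstruction**
>
> 1. Sort $y$, form the clusters, and compute their sizes and midpoints.
> 2. *Binary design:* identify the groups in each cluster. Let $\mu_i$ be the midpoint of the cluster containing group $i$. Return the solution of $\langle a_i,\hat x\rangle=\mu_i$, $1\le i\le K$.
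> 3. *Balanced design:* for every $i$ such that some cluster has size $w_i$, let $\mu_i$ be its midpoint. Return the vector of least Euclidean norm that satisfies $|\langle a_i,\hat x\rangle-\mu_i|\le\epsilon$ for all these $i$.

### 3.1. Complexity Analysis

For a binary design, sorting dominates and the cost is $O(N\log N)$ operations. A balanced design also requires one convex quadratic program with $K$ variables and at most $2n$ linear constraints. For comparison, the noiseless algorithm of [1] applies to general matrices and costs $O(KN^{K+1})$.

## 4. Reconstruction Robustness

The following theorem collects our guarantees.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $N\ge K\ge2$.*

**(a)** $R_2(K,N)\ge\max\{2K-1,\ cK\Lambda\}$ *and* $R_\infty(K,N)\ge2K-1$.

**(b)** $R_2(2,N)=3$ *for $N\ge3$, and* $R_\infty(K,N)=2K-1$ *for $N\ge2^K-1$. Algorithm 1 attains both values with explicit matrices.*

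**(c)** *If $N\ge CK\log^2K$, then*

$$cK\Lambda\le R_2(K,N)\le CK\Lambda\log K .$$

**(d)** *If $N\ge CK^2\log^2K$, there is a matrix with unit Euclidean rows for which Algorithm 1 has Euclidean gain at most $CK^{3/2}\log K$.*

Every finite gain implies unique noiseless recovery of all signals. The matrices in (c) and (d) are drawn at random, and the decoder in (c) is an exhaustive search.

### 4.1. Explicit Matrices

*Proof of the upper bounds in (b).* For the maximum norm, use the binary design with the standard basis. A cluster has at most $K$ groups, so Lemma 1 gives $\|\hat x-x\|_\infty\le(2K-1)\epsilon$.

In the plane, use the binary design with

$$a_1=(1,0),\qquad a_2=\left(-\tfrac13,\tfrac{2\sqrt2}{3}\right). \tag{2}$$

The vectors $a_1+a_2$ and $a_1-a_2$ are orthogonal, with squared norms $4/3$ and $8/3$. Writing $\alpha_i=\langle a_i,x-\hat x\rangle$, we obtain

$$\|x-\hat x\|_2^2=\tfrac34(\alpha_1+\alpha_2)^2+\tfrac38(\alpha_1-\alpha_2)^2 .$$

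If there are two clusters, Lemma 1 gives $|\alpha_1|,|\alpha_2|\le\epsilon$. If there is one, it gives $|\alpha_1+\alpha_2|\le2\epsilon$ and $|\alpha_1-\alpha_2|\le4\epsilon$. In both cases the right side is at most $3\epsilon^2+6\epsilon^2=9\epsilon^2$. ∎

The factor $2K-1$ arises from a chain of overlapping intervals, as in Ostrowski's bound for matching the roots of two polynomials [14]. We show next that no choice of matrix avoids it.

### 4.2. A Lower Bound for Every Matrix

We look for a signal whose samples are almost symmetric about zero, so that it can be confused with its negative. The Borsuk–Ulam theorem provides one. It states that an odd continuous map $S^{K-1}\to\mathbb R^{K-1}$ has a zero. Our use of it is in the spirit of [15, 16].

**Lemma 2.** *Let $\Phi$ have rank $K$, and let $1\le q\le K-1$ be an integer. Let $g$ be an odd continuous map from $S^{K-1}$ to a real vector space of dimension at most $K-1-q$. Then some $x\in S^{K-1}$ satisfies*

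$$g(x)=0,\qquad d(x,-x)\le\frac{2\|\Phi x\|_\infty}{2q+1}.$$

*Proof.* Put $v(x)=(2q+1)\Phi x/\|\Phi x\|_\infty$. For $\gamma>0$, let $\sigma(t)=\max\{-1,\min\{1,t/\gamma\}\}$ and define

$$F_s(x)=\sum_{k=1}^N\big[\sigma(v_k(x)-s)-\sigma(-v_k(x)-s)\big].$$

Each $F_s$ is odd and continuous. Since $\sigma$ is odd, $F_{-s}=F_s$. Borsuk–Ulam gives a common zero $x$ of $g,F_1,F_3,\dots,F_{2q-1}$. Thus $F_s(x)=0$ for every odd integer $s$ with $|s|<2q+1$.

Let $p$ and $p'$ be the increasing rearrangements of $v(x)$ and $-v(x)$. Suppose that $p_r-p'_r>2+2\gamma$ for some $r$. The interval $(p'_r+\gamma,\,p_r-\gamma)$ then contains an odd integer $s$, and $|s|<2q+1$.

For $k\ge r$ we have $\sigma(p_k-s)=1$, and for $k\le r$ we have $\sigma(p'_k-s)=-1$. Every term of

$$F_s(x)=\sum_k\big[\sigma(p_k-s)-\sigma(p'_k-s)\big]$$

is therefore nonnegative, and the $r$th term equals $2$. This contradicts $F_s(x)=0$. The case $p'_r-p_r>2+2\gamma$ is symmetric.

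Hence $d(x,-x)\le(2+2\gamma)\|\Phi x\|_\infty/(2q+1)$. Let $\gamma\to0$ and pass to a convergent subsequence of the points $x$. ∎

To obtain the factor $\Lambda$, we spend half of the equations on making all samples small. We use the following theorem.

**Theorem (Carl and Pajor [12]).** *For every linear map $A:\mathbb R^N\to\mathbb R^K$ whose columns have Euclidean norm at most $1$, and every $1\le k\le N$, there is a subspace $E\subset\mathbb R^N$ of codimension less than $k$ such that*

$$\|Av\|_2\le\tau\|v\|_1\quad(v\in E),\qquad \tau=C\sqrt{\log(1+N/k)/k}.$$

*Proof of (a).* We may assume that $\Phi$ has rank $K$, since otherwise the gain is infinite. Take $q=K-1$ and $g=0$ in Lemma 2. Since $\|\Phi x\|_\infty\le\|x\|$, fact (F1) gives a gain of at least $2K-1$ in either norm. This also completes the proof of (b).

For the second Euclidean bound, apply the Carl–Pajor theorem with $A=\Phi^T$ and $k=\lceil K/2\rceil$. Put $U=E^\perp$, so that $\dim U\le k-1$. By duality, every unit vector $x$ satisfies

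$$\min_{u\in U}\|\Phi x-u\|_\infty=\max_{v\in E,\ \|v\|_1\le1}\langle v,\Phi x\rangle\le\tau .$$

Choose $1<p<\infty$ with $N^{1/p}\le2$, and let $g(x)$ be the point of $U$ nearest to $\Phi x$ in the $\ell_p$ norm. Strict convexity makes this point unique, so $g$ is odd and continuous. If $g(x)=0$, then

$$\|\Phi x\|_\infty\le\|\Phi x\|_p=\min_{u\in U}\|\Phi x-u\|_p\le2\tau .$$

Apply Lemma 2 with $q=K-k$, for which $2q+1\ge K$. It gives a unit vector with $d(x,-x)\le4\tau/K$. By (F1), the gain is at least

$$\frac{K}{2\tau}\ge cK\sqrt{\frac K{\log(eN/K)}}.$$

Together with the bound $2K-1$, this proves (a). ∎

The first part of this proof also applies in the exact sense of (1). Scale $x$ so that $\|\Phi x\|_\infty=(2K-1)\epsilon$. Then $x$ and $-x$ explain the same observation and are at least $(4K-2)\epsilon$ apart. Their labelings must differ, because a common labeling would force $\|\Phi x\|_\infty\le\epsilon$.

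### 4.3. Layered Matrices

The lower bound decreases slowly with $N$. To follow it, we use the rare vectors that are unusually well aligned with the signal. We draw vectors in layers of increasing size and decreasing multiplicity. Larger layers reach further into the tail of the sample values, while their low multiplicity keeps them from hiding the smaller layers.

Let $K\ge4$, $1\le J\le K$ and $m\ge1$ be integers, and put $M=mJ$. For $1\le j\le J$, layer $j$ consists of $m2^j$ vectors. All vectors are independent and uniform on $S^{K-1}$. Write $\ell(i)$ for the layer of $a_i$, and set

$$w_i=4^{J-\ell(i)},\qquad \delta=\frac{10^{-8}}{m\sqrt{KJ}} .$$

The resulting matrix has $m(4^J-2^J)$ rows.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, if $M\ge C_0K\log K$, the following holds with probability at least $1-e^{-M/512}$. For all unit vectors $x,h$ and all $z$ with $\|z\|_2\le1$, some index $i$ satisfies*

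$$|\langle a_i,h\rangle|>\delta,\qquad \sum_{k\ne i:\ |\langle a_i,x\rangle-\langle a_k,z\rangle|\le\delta}w_k<w_i. \tag{3}$$

*Proof.* We use Chernoff bounds, decoupling by a random partition, and nets, all in their standard forms [17].

**Step 1: windows in the tail.** A coordinate of a uniform unit vector has density $f(t)=c_K(1-t^2)^{(K-3)/2}$, where $c_K\le\sqrt K/2$. Let $T(t)=\int_t^1f$. Define $t_j$ by $T(t_j)=2^{-j-1}$ for $j\ge0$, and let $I_j=[t_j,t_{j+1})$. Then $t_0=0$, $t_1\ge1/(2\sqrt K)$, and $I_j$ has probability $2^{-j-2}$.

For $0\le t<1$, substitute $1-u^2=(1-t^2)(1-v^2)$ in the integral $\int_t^1f(u)\,du$. Since $u\ge v$, this gives $T(t)\le\frac12(1-t^2)^{(K-1)/2}$. As $J\le K$ and $K\ge4$, it follows that

$$1-t^2\ge\tfrac1{16},\qquad t^2\le6J/K\qquad(0\le t\le t_{J+2}). \tag{4}$$

For such $t$, put $s=1/(64\sqrt{KJ})$. On $[t,t+s]$ we have $u\le3\sqrt{J/K}$ and $1-u^2\ge1/32$. Hence

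$$|(\log f)'(u)|=\frac{(K-3)u}{1-u^2}\le96\sqrt{KJ},$$

and so $T(t)\ge se^{-3/2}f(t)$. With $H=300\sqrt{KJ}$, we conclude that

$$\sup_{I_j}f\le H2^{-j-1},\qquad |I_j|\ge\frac1{2H}\qquad(0\le j\le J+1). \tag{5}$$

Set $\eta=3\delta=9\cdot10^{-6}/(mH)$. For $1\le j\le J$, the $\eta$-neighborhood of $I_j$ lies in $I_j^+=I_{j-1}\cup I_j\cup I_{j+1}$.

In Steps 2–4 we fix $x,h,z$ and prove (3) with $\eta$ in place of $\delta$.

**Step 2: many indices are useful.** Call $i$ *active* if $\langle a_i,x\rangle\in I_{\ell(i)}$. Call it *useful* if, in addition, $|\langle a_i,h\rangle|>\eta$. Conditionally on $\langle a_i,x\rangle=t\in I_{\ell(i)}$, the value $\langle a_i,h\rangle$ has the law of

$$\alpha t+\sqrt{1-\alpha^2}\,\sqrt{1-t^2}\;b,$$

where $\alpha=\langle x,h\rangle$ and $b$ is a coordinate of a uniform point of $S^{K-2}$.

The variable $b$ is symmetric, with density at most $\sqrt K/2$. So with probability at least $1/4$, both $\alpha b\ge0$ and $|b|\ge1/(2\sqrt K)$. In that event, (4) and $t\ge t_1$ give $|\langle a_i,h\rangle|\ge1/(8\sqrt K)>\eta$.

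The number $G$ of useful indices is thus a sum of independent indicators, with mean at least $\sum_jm2^j2^{-j-2}/4=M/16$. Therefore

$$\Pr(G<M/32)\le e^{-M/128}. \tag{6}$$

**Step 3: the interfering mass is small.** Put $\rho_{jk}=\min\{1,4^{j-\ell(k)}\}$ and

$$Z=\sum_k\sum_{j=1}^J\rho_{jk}\,\mathbf 1\{\langle a_k,z\rangle\in I_j^+\}.$$

The contributions of different $k$ are independent and lie in $[0,3]$. Since $\|z\|_2\le1$, the indicator has mean at most $2^{1-j}$. This is trivial for $j=1$, and follows from $t_{j-1}>0$ for $j\ge2$. Hence

$$\mathbb EZ\le\sum_{j,l=1}^Jm2^l\min\{1,4^{j-l}\}\,2^{1-j}=2m\sum_{j,l=1}^J2^{-|j-l|}\le6M .$$

A Chernoff bound for $Z/3$ gives

$$\Pr(Z>12M)\le e^{-2M/3}. \tag{7}$$

**Step 4: few active indices are masked.** Call $i$ *masked* if

$$\sum_{k\ne i}\rho_{\ell(i)k}\,\mathbf 1\{|\langle a_i,x\rangle-\langle a_k,z\rangle|\le\eta\}\ge1. \tag{8}$$

Since $\rho_{\ell(i)k}=\min\{1,w_k/w_i\}$, an index that is useful and unmasked satisfies (3) with $\eta$. Let $Q$ count the active masked indices, and let $B$ be the event $\{Q\ge M/32,\ Z\le12M\}$.

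Color every index red or blue, independently and with equal probability. Let $Y$ count the red active indices $i$ for which the blue terms in (8) sum to at least $1/2$.

First fix vectors for which $B$ holds. For a masked $i$, the red and blue parts of (8) have the same law, and they sum to at least $1$. They are also independent of the color of $i$. So each active masked index is counted in $Y$ with probability at least $1/4$. A variable in $[0,Q]$ with mean at least $Q/4$ is at least $Q/8$ with probability at least $1/8$. Writing $Z_{\rm b}$ for the blue part of $Z$, we get

$$\Pr(B)\le8\Pr(Y\ge M/256,\ Z_{\rm b}\le12M). \tag{9}$$

Now condition instead on the colors and the blue vectors, and suppose that $Z_{\rm b}\le12M$. Then $Y$ is a sum of independent indicators. Take a red index $i$ in layer $j$ and a blue index $k$. By (5), the probability that $\langle a_i,x\rangle$ lies in $I_j$ and within $\eta$ of $\langle a_k,z\rangle$ is at most $\eta H2^{-j}$. This probability is zero unless $\langle a_k,z\rangle\in I_j^+$. By Markov's inequality, $i$ is counted with probability at most

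$$2\eta H2^{-j}\sum_{k\ \mathrm{blue}}\rho_{jk}\,\mathbf 1\{\langle a_k,z\rangle\in I_j^+\}.$$

Layer $j$ has at most $m2^j$ red indices. So the conditional mean $\lambda$ of $Y$ satisfies

$$\lambda\le2\eta HmZ_{\rm b}\le2.16\cdot10^{-4}M\le e^{-2}M/256 .$$

The Chernoff bound $\Pr(Y\ge r)\le(e\lambda/r)^r$, with $r=M/256$, and (9) now give $\Pr(B)\le8e^{-M/256}$.

If every useful index is masked, then $Q\ge G$. Combining the bound on $\Pr(B)$ with (6) and (7), the fixed triple fails with probability at most $10e^{-M/256}$.

**Step 5: all triples.** Take $\delta$-nets of the unit sphere for $x$ and $h$, and of the unit ball for $z$, each with at most $(3/\delta)^K$ points. Since $3/\delta\le3\cdot10^8M^{3/2}$, the probability that some net triple fails is at most

$$10\,(3\cdot10^8M^{3/2})^{3K}e^{-M/256}.$$

This is at most $e^{-M/512}$ when $M\ge C_0K\log K$ and $C_0$ is large enough.

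Moving to a net point changes each inner product by at most $\delta$. Since $\eta=3\delta$, an index satisfying (3) with $\eta$ at the net triple satisfies (3) with $\delta$ at the original triple. ∎

*Proof of (c).* The lower bound is part (a). For $K=2,3$, the binary design with the standard basis has Euclidean gain at most $(2K-1)\sqrt K$. This proves both (c) and (d) in these dimensions.

For $K\ge4$, set

$$M_0=\lceil C_0K\log K\rceil,\qquad J=\min\{K,\lfloor\log_4(N/M_0)\rfloor\},\qquad m=\lceil M_0/J\rceil .$$

If $N\ge CK\log^2K$ with $C$ large, then $N/M_0\ge\max\{4,\sqrt{eN/K}\}$. It follows that

$$J\ge1,\qquad \sqrt{K/J}\le C\Lambda,\qquad M_0\le M\le2M_0,\qquad m4^J\le N .$$

Choose vectors as in Lemma 3. To obtain exactly $N$ rows, add further copies of one vector in layer 1. This preserves (3), because vectors in layer 1 have maximal multiplicity and so cannot appear in the sum in (3).

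We claim that

$$\|x-z\|_2\le(2/\delta)\,d(x,z)\quad\text{for all }x,z. \tag{10}$$

Suppose not. By symmetry and scaling, we may assume $\|z\|_2\le\|x\|_2=1$. Then $d(x,z)<\delta\|x-z\|_2/2\le\delta$. Take the index $i$ given by (3) for $h=(x-z)/\|x-z\|_2$.

An optimal permutation matches the $w_i$ copies of $\langle a_i,x\rangle$ to $w_i$ entries of $\Phi z$, all within distance $d(x,z)$. By (3), fewer than $w_i$ of these entries come from other vectors, so one of them is $\langle a_i,z\rangle$. Therefore

$$\delta\|x-z\|_2<|\langle a_i,x-z\rangle|\le d(x,z),$$

which is a contradiction. This proves (10).

By (F2), the gain is at most $4/\delta=4\cdot10^8M\sqrt{K/J}\le CK\Lambda\log K$. ∎

*Proof of (d).* Let $K\ge4$. Apply Lemma 3 with $J=1$ and $m=M_0$, which gives $n=2M_0$ vectors. All weights in the lemma equal $1$, so the sum in (3) must be empty. Use these vectors in a balanced design, which is possible when $N\ge2n^2$.

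By Lemma 1, the true signal satisfies the constraints in Algorithm 1. Hence $\|\hat x\|_2\le\|x\|_2$. If $\|x\|_2\le4\epsilon/\delta$, the error is therefore at most $8\epsilon/\delta$.

Otherwise, suppose that $\hat x\ne x$. Apply (3) with $x/\|x\|_2$ in the roles of both $x$ and $z$, and with $h=(\hat x-x)/\|\hat x-x\|_2$. The resulting index satisfies $|u_i-u_k|>\delta\|x\|_2>4\epsilon$ for all $k\ne i$. So group $i$ is a cluster by itself, and its constraint is imposed. Then

$$\delta\|\hat x-x\|_2<|\langle a_i,\hat x-x\rangle|\le2\epsilon .$$

The gain is thus at most $8/\delta\le CK^{3/2}\log K$. ∎

When $N$ is also bounded by a fixed power of $K$, part (a) shows that this efficient decoder is within a factor $O(\log^{3/2}K)$ of the optimum.

## 5. Numerical Comparison

The table lists the guaranteed distance between two planar solutions, in units of $\epsilon$. The entries are evaluations of the bounds, not simulations. For design (2), all signals consistent with $y$ lie within $3\epsilon$ of the output of Algorithm 1, and hence within $6\epsilon$ of each other.

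| $N$ | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|
| Bound (1), from [1] | 38.3 | 79.0 | 160.4 | 2605 | $2.7\cdot10^6$ |
| Design (2) | 6 | 6 | 6 | 6 | 6 |
| Lower bound for all matrices with unit rows | 6 | 6 | 6 | 6 | 6 |

The worst case can be seen with $N=3$ and $\epsilon=1$. Under design (2), the signals $3a_1$ and $-3a_1$ have noiseless samples $(3,-1,-1)$ and $(-3,1,1)$. After reordering, both are consistent with $y=(2,0,-2)$. Algorithm 1 finds a single cluster and returns $0$, which is at distance exactly $3$ from each signal.

## 6. Conclusion

With normalized rows, no number of unlabeled samples brings the worst-case noise gain below $2K-1$. Three samples attain this value in the plane, and $2^K-1$ samples attain it in the maximum norm. For Euclidean errors and $N\ge CK\log^2K$, the optimal gain is $K\Lambda$ up to a factor $O(\log K)$.

That logarithm enters through the union bound in Lemma 3, and we do not know whether it is necessary. The constants in the random constructions are large and have not been optimized. An efficient decoder for the layered matrices, and the exact optimum when rows must be distinct, remain open.
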